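\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,tikz}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\loss}{loss}

\title{Two-Sided Matching Markets: Tight Bounds on the\\
Trade-off between Efficiency and Envy-Freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tr\"obst and Vazirani showed that a two-sided matching market with cardinal utilities need not have an allocation that is both envy-free and Pareto-optimal. Their examples leave open whether envy-freeness is compatible with weak or approximate Pareto optimality.

We determine the extent of the conflict for markets with $n\ge2$ participants on each side and non-negative linear utilities. The \emph{loss} of an allocation is the largest factor by which all utilities can be raised simultaneously. In the worst case over markets, the least loss of an envy-free allocation has supremum exactly $n/2$. If each participant need only obtain a $1-\eps$ fraction of her value for any other bundle on her side, where $0<\eps<1$, the answer is $\Theta(\min\{n,1/\eps\})$. The lower bound of this order holds for asymmetric $0/1$ utilities, for symmetric utilities of unbounded range, and for non-bipartite markets. For two-sided markets with rational data, the upper bound $O(1/\eps)$ is attained in polynomial time and also holds for Nash welfare.
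\end{abstract}

\section{Introduction}

In a one-sided matching market, fairness and efficiency are compatible: the pricing mechanism of Hylland and Zeckhauser \cite{HZ} produces a lottery that is envy-free and Pareto-optimal. Cole and Tao \cite{CT} proved existence for a much larger class of one-sided problems, and Becker, Brandt and Rammohan \cite{BBR} obtained envy-freeness with weak Pareto optimality for all continuous convex preferences. When both sides have preferences, envy-free and Pareto-optimal lotteries exist under symmetric dichotomous utilities, in bipartite \cite{BM} and in non-bipartite \cite{RSU} markets.

Tr\"obst and Vazirani \cite{TV23} showed that existence fails just beyond this case. They gave two counterexamples with three participants on each side, one with asymmetric $0/1$ utilities and one with symmetric utilities in $\{0,1,2\}$. These results reappear in \cite{TV24}, where it is also proved that weak Pareto optimality is compatible with a weaker requirement, justified envy-freeness. The same paper shows that Nash bargaining, which is envy-free up to a factor of $2$ in one-sided markets, can create envy of order $n$ in two-sided ones. Envy on both sides has also been studied in other models, such as many-to-many matching \cite{FMS} and reciprocal recommendation \cite{TY}.

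The counterexamples of \cite{TV23} exclude only exact Pareto optimality. In the notation of that paper, $u_2+u_4$ is constant over all allocations of the first example, and $u_2+u_5+u_6$ is constant in the second. So in both examples \emph{every} allocation is weakly Pareto-optimal. In this paper we ask how much efficiency must be given up to remove envy, and how much is regained by tolerating a little of it. We are not aware of an earlier result that rules out envy-freeness with weak Pareto optimality in this model, or that guarantees constant-factor versions of both properties.

A market consists of a set $A$ of agents and a set $B$ of jobs, with $|A|=|B|=n\ge2$. We call the members of $V=A\cup B$ \emph{participants}. Participant $v$ has a utility $u_{vw}\ge0$ for each $w$ on the other side. The utilities are \emph{symmetric} if $u_{vw}=u_{wv}$ for all pairs, and \emph{dichotomous} if they lie in $\{0,1\}$. In the dichotomous case we say that $v$ \emph{likes} $w$ if $u_{vw}=1$. A participant is \emph{active} if her utility vector $u_v$ is non-zero. We assume that the set $V_+$ of active participants is non-empty.

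An \emph{allocation} is a fractional perfect matching, that is, a doubly stochastic matrix $x\in\mathbb{R}^{A\times B}$. By the Birkhoff--von Neumann theorem it can be realized as a lottery over perfect matchings. We write $x_{vw}=x_{wv}$ for the entry of a pair, $x_v$ for the bundle (row or column) of $v$, and $u_v(x)=u_v\cdot x_v$. For $0\le\eps<1$, the allocation is \emph{$\eps$-envy-free} if
\[
 u_v\cdot x_v\ \ge\ (1-\eps)\,u_v\cdot x_{v'}\qquad\text{for all $v,v'$ on the same side.}
\]
The case $\eps=0$ is envy-freeness. The \emph{uniform} allocation, with all entries $1/n$, is always envy-free. We measure inefficiency by
\[
 \loss(x)=\sup\{\beta:\ \text{some allocation $y$ has } u_v(y)\ge\beta\,u_v(x)\text{ for all }v\in V\}.
\]
The loss is at least $1$, and Pareto-optimal allocations have loss $1$. If all utilities $u_v(x)$ are positive, then $\loss(x)=1$ is equivalent to weak Pareto optimality. Neither $\eps$-envy-freeness nor the loss changes when a participant's utilities are multiplied by a positive constant.

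Theorems~\ref{thm:dich} and~\ref{thm:sym} strengthen the two impossibility theorems of \cite{TV23}: under dichotomous utilities, and also under symmetric ones, every $\eps$-envy-free allocation can have loss $\Omega(\min\{n,1/\eps\})$. The symmetric construction uses utilities of unbounded range, and Proposition~\ref{prop:range} shows that this is necessary. Theorem~\ref{thm:exact} gives the exact value $n/2$ for general utilities and $\eps=0$. Theorem~\ref{thm:upper} gives the matching upper bound $O(1/\eps)$. Thus any fixed positive tolerance for envy makes the loss independent of the size of the market.

\section{Our Results}

Throughout, $1/\eps$ is read as $\infty$ when $\eps=0$. Our lower bounds start from an observation used in \cite{TV23}: in an envy-free allocation, a participant who values only $w$ holds a largest share of $w$. We chain this constraint along a long path, and then make many agents compete for the end of the path.

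\begin{theorem}\label{thm:dich}
For all $n\ge2$ and $0\le\eps<1$, there is a two-sided market with dichotomous utilities in which every $\eps$-envy-free allocation has loss at least $\frac1{500}\min\{n,1/\eps\}$. Each participant in this market likes at least one and at most three partners.
\end{theorem}

\begin{proof}
Let $\mu=\min\{n,1/\eps\}$. Every allocation has loss at least $1$, so we may assume $\mu>500$. Put $D=\lfloor\mu/8\rfloor$, $L=2D$ and $\theta=1-\eps$. Then $2D\le n$, and
\begin{equation}\label{eq:param}
 \theta^L\ge1-\eps L\ge\frac34,\qquad \frac{12}{D}<\frac{100}{\mu}.
\end{equation}

A \emph{block} is built as follows; see Figure~\ref{fig:block}. It has a path $c_1,\dots,c_L$, where $c_k$ is an agent for odd $k$ and a job for even $k$. Agent $c_1$ likes $c_2$, and $c_k$ likes $c_{k-1}$ for $k\ge2$. Each $c_k$ has between one and three \emph{pendants}. These are further participants, on the side opposite to $c_k$, who like $c_k$. Every pendant agent also likes the two jobs $c_{L-2}$ and $c_L$. There are no other likes.

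With one pendant per path vertex, a block has $2D$ participants on each side. Our market consists of $\lfloor n/(2D)\rfloor$ such blocks. Fewer than $2D$ participants remain on each side, and we add them to the first block as pendants, at most two per path vertex.

Let $x$ be $\eps$-envy-free. We claim that
\begin{equation}\label{eq:poor}
 u_v(x)\le 12/D\qquad\text{for all }v\in V.
\end{equation}
Fix a block. Let $m_k$ be the largest entry in the bundle of $c_k$, and let $e_k=x_{c_kc_{k-1}}$ for $k\ge2$. Comparing $c_k$ with a holder of the largest share of $c_{k-1}$ gives $m_k\ge e_k\ge\theta m_{k-1}$. Hence $e_k\ge\theta^{k-l}m_l$ whenever $l<k$. Define
\[
 t=\max_{l\le L-2}m_l,\qquad h=\max_{i\in A}\,\bigl(x_{ic_{L-2}}+x_{ic_L}\bigr).
\]
Taking $i=c_{L-1}$ shows that $h\ge e_{L-1}+e_L\ge2\theta^{L-1}t$.

The block has at least $D$ pendant agents, so one of them receives a total of at most $2/D$ from $c_{L-2}$ and $c_L$. She likes at most one other job, and receives at most $t$ of it. On the other hand, she values some agent's bundle at $h$ or more. Therefore
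\[
 \tfrac32\,t\ \le\ 2\theta^Lt\ \le\ \theta h\ \le\ t+2/D.
\]
This gives $t\le4/D$ and, since $\theta\ge3/4$, also $h\le8/D$. Every pendant agent thus has utility at most $h+t\le12/D$. Moreover $m_L\le h$ and $m_{L-1}\le e_L/\theta\le h/\theta$, so $m_k\le12/D$ for all $k$. Each remaining participant likes a single path vertex, and \eqref{eq:poor} follows.

Now put weight $1/5$ on every path edge and on every edge joining a pendant to its own path vertex. No participant meets more than five of these edges. The unused capacities of the two sides have equal totals, so the weights can be increased to an allocation $y$. It gives every participant utility at least $1/5$. By \eqref{eq:param} and \eqref{eq:poor}, $u_v(y)\ge\frac{\mu}{500}u_v(x)$ for all $v$.
\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[xscale=1.5,yscale=1.2,>=stealth,
  ag/.style={circle,fill,inner sep=2pt},
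  jb/.style={rectangle,draw,thick,inner sep=2.6pt}]
 \foreach \k in {1,3,5,7}{
   \node[ag,label=below right:{$c_{\k}$}] (c\k) at (\k,0) {};
   \node[jb] (p\k) at (\k,-1.1) {};}
 \foreach \k in {2,4,6,8}{
   \node[jb,label=below:{$c_{\k}$}] (c\k) at (\k,0) {};
   \node[ag] (p\k) at (\k,1.7) {};}
 \foreach \k in {1,...,8}{\draw[->,thick] (p\k) -- (c\k);}
 \draw[<->,thick] (c1) -- (c2);
 \foreach \k/\m in {3/2,4/3,5/4,6/5,7/6,8/7}{\draw[->,thick] (c\k) -- (c\m);}
 \foreach \k/\m in {2/6,2/8,4/6,4/8,6/8,8/6}{\draw[->,dashed] (p\k) -- (c\m);}
\end{tikzpicture}
\caption{A block, drawn for $L=8$ with one pendant per path vertex. Discs are agents and squares are jobs. An arrow from $v$ to $w$ means that $v$ likes $w$. The allocation $y$ puts at least $1/5$ on each solid edge.}
\label{fig:block}
\end{figure}

Apart from the pair $c_1,c_2$, the arrows of a block form no directed cycle. This allows us to imitate them with symmetric utilities.

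\begin{theorem}\label{thm:sym}
For all $n\ge2$ and $0\le\eps<1$, there is a two-sided market with symmetric utilities, and with all participants active, in which every $\eps$-envy-free allocation has loss at least $\frac1{500}\min\{n,1/\eps\}$.
\end{theorem}

\begin{proof}
Again assume $\mu>500$, and let $u$ and $y$ be as in the previous proof. In each block, define ranks by $\rho(c_1)=2$, $\rho(c_k)=k$ for $k\ge2$, and $\rho(v)=L+1$ for pendants $v$. If $v$ likes $w$, then $\rho(v)>\rho(w)$, except that $c_1$ and $c_2$ like each other and have equal rank.

For $0<\gamma<1$, give the pair $\{v,w\}$ the symmetric utility $\gamma^{\max\{\rho(v),\rho(w)\}}$ if at least one of the two likes the other, and utility $0$ otherwise. Divide the utilities of each $v$ by $\gamma^{\rho(v)}$ and call the result $u^\gamma$. This rescaling affects neither envy nor loss. We have $u^\gamma_{vw}=1$ if $v$ likes $w$, and $0\le u^\gamma_{vw}\le\gamma$ otherwise. So $u^\gamma\ge u$, and $u^\gamma\to u$ as $\gamma\to0$.

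For all sufficiently small $\gamma$, every allocation $x$ that is $\eps$-envy-free for $u^\gamma$ satisfies $u^\gamma_v(x)\le100/\mu$ for all $v$. Otherwise, take a sequence of violating allocations with $\gamma\to0$, and pass to a convergent subsequence on which the violating participant $v$ is fixed. The limit $x$ is $\eps$-envy-free for $u$ and has $u_v(x)\ge100/\mu>12/D$, contradicting \eqref{eq:poor}. Since $u_v^\gamma(y)\ge1/5$ for all $v$, any such $\gamma$ gives the required market.
\end{proof}

In a \emph{non-bipartite} market, any two participants may be matched, and utilities are symmetric with $u_{vv}=0$. Allocations are lotteries over perfect matchings, and the envy constraints apply to all pairs of participants.

\begin{corollary}\label{cor:nonbip}
For all $n\ge2$ and $0\le\eps<1$, there is a non-bipartite market with $2n$ participants, all active, in which every $\eps$-envy-free allocation has loss at least $\frac1{500}\min\{n,1/\eps\}$.
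\end{corollary}

\begin{proof}
In the two constructions above, give utility $0$ to all pairs on the same side. The largest share of $c_{k-1}$ may now be held by a participant on either side, but $c_k$ now has an envy constraint towards everyone. So $e_k\ge\theta m_{k-1}$ still holds. The rest of the proof of \eqref{eq:poor} and the limit argument are unchanged, and $y$ is still a lottery over perfect matchings.
\end{proof}

We return to two-sided markets. For exact envy-freeness and general utilities, the constant can be determined.

\begin{theorem}\label{thm:exact}
Let $n\ge2$. For every $\beta<n/2$, there is a two-sided market, with all participants active, in which the uniform allocation is the only envy-free allocation and has loss greater than $\beta$. Conversely, every two-sided market has an envy-free allocation with loss at most $n/2$.
\end{theorem}

\begin{proof}
Name the agents $a_1,\dots,a_n$ and the jobs $b_1,\dots,b_n$, with $b_{n+1}=b_1$, and fix $\eta>0$. For each $i$, agent $a_i$ has utility $1$ for $b_i$, and job $b_{i+1}$ has utility $1$ for $a_i$. For $i\ge2$, agent $a_i$ also has utility $\eta_i=(n+1-i)\eta$ for $b_1$. All other utilities are $0$.

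Let $x$ be envy-free, and write $d_i=x_{a_ib_i}$, $f_i=x_{a_ib_{i+1}}$ and $h_i=x_{a_ib_1}$. Since $b_{i+1}$ has no envy, $f_i$ is a largest entry in the row of $a_i$; in particular $f_i\ge d_i$. Since $a_1$ has no envy, $h_1\ge h_i$ for all $i$. No agent envies her cyclic predecessor, so the numbers
\[
 \sigma_1=d_1-f_n,\qquad \sigma_i=d_i-f_{i-1}+\eta_i(h_i-h_{i-1})\quad(2\le i\le n)
\]
are non-negative. Summation by parts gives $\sum_{i=2}^n\eta_i(h_i-h_{i-1})=\eta\sum_{i=1}^n(h_i-h_1)$, and hence
\[
 \sum_{i=1}^n\sigma_i+\sum_{i=1}^n(f_i-d_i)+\eta\sum_{i=1}^n(h_1-h_i)=0.
\]
Every term is non-negative, so every term vanishes. The $h_i$ are therefore all equal to $1/n$. Moreover $f_i=d_i$ for all $i$, and $d_i=f_{i-1}$ for $i\ge2$. As $d_1=h_1$, we get $f_i=1/n$ for all $i$. Thus no entry exceeds $1/n$, and $x$ is uniform.

The uniform allocation gives everyone utility at most $(1+n\eta)/n$. Putting $1/2$ on each pair $a_ib_i$ and each pair $a_ib_{i+1}$ gives everyone at least $1/2$. The loss is at least $n/(2+2n\eta)$, which exceeds $\beta$ for small $\eta$.

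For the converse, consider any market. If the uniform allocation has loss at most $n/2$, we are done. Otherwise some allocation $y$ has $u_v(y)>\frac12\sum_wu_{vw}$ for every active $v$. Fix such a $v$. Let $a\ge b$ be her two largest utilities, counted with multiplicity, let $w$ be a partner of utility $a$, and let $p=y_{vw}$. Then
\[
 pa+(1-p)b\ \ge\ u_v(y)\ >\ (a+b)/2,
\]
which forces $p>1/2$. The pairs on which $y$ exceeds $1/2$ form a matching, and we have shown that it gives every active participant a most preferred partner. Any perfect matching that extends it is envy-free and has loss $1\le n/2$.
\end{proof}

Next we show that the dependence on $\eps$ in Theorems~\ref{thm:dich} and~\ref{thm:sym} is optimal up to a constant factor. The guarantee we prove is stronger than a bound on the loss, since it bounds the \emph{average} factor by which participants can gain.

The idea is to let each participant copy a $1-\eps$ fraction of the bundle she values most. Copying by agents multiplies the allocation matrix on the left, and copying by jobs multiplies it on the right. These operations commute, so neither side spoils the guarantee of the other. The matrices that describe repeated copying are those of PageRank \cite{BP}, and a fixed point decides who copies whom. Fixed points driven by envy also appear in \cite{CT}, where they adjust welfare weights.

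\begin{theorem}\label{thm:upper}
Let $0<\eps<1$. Every two-sided market has an $\eps$-envy-free allocation $x$ such that
\begin{equation}\label{eq:avg}
 \frac1{|V_+|}\sum_{v\in V_+}\frac{u_v(y)}{u_v(x)}\ \le\ \frac6\eps\qquad\text{for every allocation }y.
\end{equation}
In particular, $\loss(x)\le6/\eps$, and the Nash welfare $\bigl(\prod_{v\in V_+}u_v(x)\bigr)^{1/|V_+|}$ is at least $\eps/6$ times its maximum over all allocations. For rational utilities and rational $\eps$, an $\eps$-envy-free allocation with these guarantees, with $7$ in place of $6$, can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $X$ be the polytope of allocations and $X_\eps\subseteq X$ the polytope of $\eps$-envy-free allocations. Averaging the envy constraints of $v$ gives
\begin{equation}\label{eq:prop}
 u_v(x)\ \ge\ \frac{1-\eps}{n}\sum_wu_{vw}\qquad(x\in X_\eps).
\end{equation}
So $F(x,y)=\sum_{v\in V_+}u_v(y)/u_v(x)$ is well defined and continuous on $X_\eps\times X$. In Steps 1--3 we fix $y\in X$ and find $x\in X_\eps$ with $F(x,y)\le6|V_+|/\eps$. Step 4 removes the dependence on $y$, and Step 5 gives the algorithm.

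\emph{Step 1: an allocation for each copying pattern.}
Let $\mathcal C$ be the set of pairs $(P,Q)$ of row-stochastic matrices, indexed by $A\times A$ and $B\times B$, such that $P_{ii}=1$ for inactive agents $i$ and $Q_{jj}=1$ for inactive jobs $j$. This set is non-empty, compact and convex. For $(P,Q)\in\mathcal C$, define
\[
 R=\eps\sum_{k\ge0}(1-\eps)^kP^k,\qquad S=\eps\sum_{k\ge0}(1-\eps)^kQ^k,\qquad r=R^\top\one,\qquad s=S^\top\one .
\]
The matrices $R$ and $S$ are row-stochastic, depend continuously on $(P,Q)$, and satisfy
\begin{equation}\label{eq:res}
 R=\eps I+(1-\eps)PR,\qquad S=\eps I+(1-\eps)QS.
\end{equation}
In particular $R,S\ge\eps I$ entrywise. All entries of $r$ and $s$ are at least $\eps$, and each of the two vectors sums to $n$.

For $i\in A$ and $j\in B$, put
\[
 g_i=\max\Bigl\{r_i,\ \sum_{j'\in B}y_{ij'}s_{j'}\Bigr\},\qquad
 g_j=\max\Bigl\{s_j,\ \sum_{i'\in A}y_{i'j}r_{i'}\Bigr\},\qquad
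 z^0_{ij}=\frac{y_{ij}}2\Bigl(\frac1{g_i}+\frac1{g_j}\Bigr).
\]
Then
\[
 \sum_jz^0_{ij}s_j=\frac1{2g_i}\sum_jy_{ij}s_j+\frac12\sum_jy_{ij}\frac{s_j}{g_j}\le1,
\]
and likewise $\sum_ir_iz^0_{ij}\le1$. The deficits $d_i=1-\sum_jz^0_{ij}s_j$ and $d_j=1-\sum_ir_iz^0_{ij}$ are thus non-negative, and
\[
 \delta:=\sum_{i\in A}r_id_i=n-r^\top z^0s=\sum_{j\in B}s_jd_j.
\]
If $\delta>0$, set $z_{ij}=z^0_{ij}+d_id_j/\delta$. If $\delta=0$, all deficits vanish and we set $z=z^0$. In both cases $zs=\one$ and $z^\top r=\one$. Every deficit is at most $\delta/\eps$, so the added term is at most $\delta/\eps^2$. Hence $z$ is continuous in $(P,Q)$, also where $\delta=0$.

Finally, define
\[
 x=x(P,Q)=RzS^\top.
\]
This matrix is non-negative, with $x\one=Rzs=\one$ and $x^\top\one=Sz^\top r=\one$. So it is an allocation, and it depends continuously on $(P,Q)$.

\emph{Step 2: choosing the pattern.}
Map $(P,Q)\in\mathcal C$ to the set of pairs in $\mathcal C$ in which the row of each active $v$ is supported on those $v'$ on her side that maximize $u_v\cdot x(P,Q)_{v'}$. Here $v'=v$ is allowed. This correspondence has non-empty convex values, and its graph is closed because $x(P,Q)$ is continuous. By Kakutani's theorem \cite{Kak}, such a correspondence on a non-empty compact convex set has a fixed point. From now on let $(P,Q)$ be a fixed point and $x=x(P,Q)$.

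Let $i$ be an active agent and $M_i=\max_{i'\in A}u_i\cdot x_{i'}$. By \eqref{eq:res} we have $x=\eps zS^\top+(1-\eps)Px$. Row $i$ of $P$ is supported on maximizers, so
\[
 u_i(x)=\eps\,u_i\cdot(zS^\top)_i+(1-\eps)M_i.
\]
This has two consequences. First, $u_i(x)\ge(1-\eps)M_i$. Second, since $M_i\ge u_i(x)$,
\[
 u_i(x)\ \ge\ u_i\cdot(zS^\top)_i\ \ge\ \eps\,u_i\cdot z_i\ \ge\ \frac{\eps}{2g_i}\,u_i(y).
\]
The same argument applies to active jobs, using $x^\top=\eps z^\top R^\top+(1-\eps)Qx^\top$. Inactive participants have no envy. Thus $x\in X_\eps$ and
\begin{equation}\label{eq:F}
 F(x,y)\le\frac2\eps\sum_{v\in V_+}g_v.
\end{equation}

\emph{Step 3: bounding the sum.}
Let $A_+$ and $B_+$ be the sets of active agents and active jobs. Put $r_i^+=\sum_{i'\in A_+}R_{i'i}$ and $s_j^+=\sum_{j'\in B_+}S_{j'j}$, so that $\sum_ir^+_i=|A_+|$ and $\sum_js_j^+=|B_+|$. The row of an inactive participant in $R$ or $S$ is her own unit vector. Hence $r_i=r_i^+$ for $i\in A_+$, and $s_j\le1+s_j^+$ for all $j$. As $y$ is doubly stochastic,
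\[
 \sum_{i\in A_+}g_i\ \le\ \sum_{i\in A_+}\Bigl(r_i^++1+\sum_jy_{ij}s_j^+\Bigr)\ \le\ 2|A_+|+|B_+|.
\]
Adding the corresponding bound for jobs gives $\sum_{v\in V_+}g_v\le3|V_+|$. By \eqref{eq:F}, $F(x,y)\le6|V_+|/\eps$.

\emph{Step 4: one allocation for all $y$.}
The function $F$ is continuous, convex in $x$ and linear in $y$, and both $X_\eps$ and $X$ are compact and convex. Under these conditions the minimax theorem \cite{Sion} gives
\[
 \min_{x\in X_\eps}\max_{y\in X}F(x,y)=\max_{y\in X}\min_{x\in X_\eps}F(x,y)\le6|V_+|/\eps.
\]
A minimizer $x^*$ of the left side satisfies \eqref{eq:avg}. The minimum and the geometric mean of the ratios $u_v(y)/u_v(x^*)$ are at most their average. This proves the bounds on loss and Nash welfare.

\emph{Step 5: computation.}
Scale the utilities so that $\max_wu_{vw}=1$ for each active $v$. By \eqref{eq:prop}, $u_v(x)\in[(1-\eps)/n,1]$ for $x\in X_\eps$. The intervals $[a,2a]$ cover this range as $a$ runs over
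\[
 G=\bigl\{2^{-k}:\ 1\le k\le\lceil\log_2(n/(1-\eps))\rceil\bigr\}.
\]
The affine function $\ell_a(U)=(3a-U)/(2a^2)$ satisfies $\ell_a(U)\ge1/U$ on $[a,2a]$, and $\ell_a(U)\le9/(8U)$ for all $U>0$. Consider the following linear program in $x,\lambda,p$, where $\lambda_v=0$ for inactive $v$:
\[
\begin{array}{lll}
 \text{minimize}&\sum_{v\in V}p_v\\[3pt]
 \text{subject to}&x\in X_\eps,\\[2pt]
 &\lambda_v\ge\ell_a(u_v(x))&(v\in V_+,\ a\in G),\\[2pt]
 &p_i+p_j\ge\lambda_iu_{ij}+\lambda_ju_{ji}\quad&(i\in A,\ j\in B).
\end{array}
\]
It has polynomial size. By duality for the assignment problem, the least objective value for fixed $\lambda$ is $\max_{y\in X}\sum_v\lambda_vu_v(y)$. Every feasible solution has $\lambda_v\ge1/u_v(x)$ for active $v$, so its value is at least $\max_yF(x,y)$. Taking $x=x^*$ and $\lambda_v=9/(8u_v(x^*))$ shows that the optimum is at most $\frac98\cdot6|V_+|/\eps<7|V_+|/\eps$. An optimal solution therefore provides the required allocation.
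\end{proof}

Envy-free allocations are $\eps$-envy-free, so Theorems~\ref{thm:dich}--\ref{thm:upper} combine as follows.

\begin{corollary}\label{cor:tight}
For $n\ge2$ and $0\le\eps<1$, the supremum over two-sided markets of the least loss of an $\eps$-envy-free allocation lies between $\frac1{500}\min\{n,1/\eps\}$ and $\min\{n/2,6/\eps\}$. The same bounds hold if only dichotomous markets, or only symmetric markets, are considered.
\end{corollary}

The symmetric counterexample of \cite{TV23} uses only the utilities $0$, $1$ and $2$, whereas those in Theorem~\ref{thm:sym} are spread over many scales. Our last result shows that no fixed range of positive utilities would suffice.

\begin{proposition}\label{prop:range}
Every two-sided market with symmetric utilities in $\{0\}\cup[1,K]$ has an envy-free allocation with loss at most $3K$.
\end{proposition}

\begin{proof}
Let $E$ be the set of pairs of positive utility, and let $\Delta\ge1$ be its maximum degree. It suffices to find $\tau\ge1/(3\Delta)$ and an allocation that equals $\tau$ on $E$ and is at most $\tau$ elsewhere. Such an allocation is envy-free, because everyone holds a largest share of each partner she values. A participant of degree $\Delta$ has utility at least $1/3$ and can never have more than $K$, so the loss is at most $3K$.

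If $n\le3\Delta$, take the uniform allocation. Otherwise let $\tau=1/(2\Delta)$. After scaling by $2\Delta$, we need weights in $[0,1]$ on the pairs outside $E$ that sum to $2\Delta-\deg(v)$ at each $v$. Let $e(I,J)$ count the pairs of $E$ between $I\subseteq A$ and $J\subseteq B$, and write $a=|I|$ and $b=|J|$. By the max-flow min-cut theorem, the weights exist if, for all $I$ and $J$,
\[
 \sum_{i\in A\setminus I}(2\Delta-\deg(i))\ \le\ (n-a)(n-b)-e(A\setminus I,B\setminus J)+\sum_{j\in J}(2\Delta-\deg(j)).
\]
This rearranges to
\begin{equation}\label{eq:cut}
 e(I,J)\ \le\ (n-a)(n-b)+2\Delta(a+b-n).
\end{equation}
If $a+b\le n$, the right side equals $ab+(n-2\Delta)(n-a-b)\ge ab$, so \eqref{eq:cut} holds. Now let $a+b>n$, and assume $a\le b$ by symmetry. Since $e(I,J)\le\Delta a=\Delta(a+b-n)+\Delta(n-b)$, it is enough to show that
\[
 \Delta(n-b)\ \le\ (n-a)(n-b)+\Delta(a+b-n).
\]
If $n-a\ge\Delta$, the first term on the right suffices. Otherwise $n-b\le n-a<\Delta$, so $a+b-n>n-2\Delta>\Delta>n-b$, and the second term suffices.
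\end{proof}

Symmetric dichotomous markets have envy-free allocations of loss $1$ \cite{BM}. By Theorems~\ref{thm:dich} and~\ref{thm:sym}, dropping either of the two assumptions raises the worst-case loss to order $n$, which is the order already guaranteed by the uniform allocation. We have not determined the best constant in Corollary~\ref{cor:tight} for $\eps>0$. We also leave open whether the bound $O(1/\eps)$ extends to non-bipartite markets, where copying a bundle can match a participant with herself.

\end{document}
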